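# Proper Consistent Statistical Query Learning of Conjunctions Is NP-Hard Under a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szörényi [14] proved that if a class is learnable from polynomially many statistical queries under a fixed distribution, then polynomially many also suffice for *every* learner that only queries members of the class consistent with the earlier answers. He asked whether such queries can be found efficiently whenever the class is efficiently learnable. We show that, unless NP = RP, the answer is no, already for conjunctions. For every $\eta>0$ we construct a fixed distribution, at total variation distance at most $n^{-c}$ from a product distribution for some $c>0$, with the following property. Unless NP = RP, no polynomial-time learner that queries conjunctions with inverse polynomial tolerance reaches correlation $n^{-c}$ while making at most $n^{1-\eta}$ inconsistent queries. This remains true when consistency is relaxed by a factor of $n^c$. The bound is nearly optimal, as $n+1$ queries suffice altogether. Under the product distribution itself, monotone conjunctions do have an efficient randomized consistent learner for every error $\epsilon\ge 2^{-n^c}$.

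## 1 Introduction

In the *Statistical Query model* (SQ model) of Kearns [10] a learner sees no examples, only approximate expectations. When the distribution is fixed, one may assume that it asks for the correlation of the target with functions of its choice. The number of queries needed in this setting was characterized by Blum et al. [1] for weak learning, and by Simon [12], Feldman [4] and Szörényi [14], among others, for strong learning. Feldman [5] later treated general statistical problems.

The characterization in [14] comes with a particularly simple algorithm: query any member of the class that could still be the target. If the class can be learned with polynomially many queries at all, then every such *consistent* learner, run with a suitable inverse polynomial tolerance, needs only polynomially many. Running time is ignored in this result. Section 9 of [14] asks whether consistent hypotheses can be found efficiently for every efficiently learnable class, and remarks that the known algorithm for conjunctions is not consistent. The proof of the query bound requires the queries to come from the class, and we study the question in that setting.

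We prove that the algorithm for conjunctions cannot be made consistent. Under an explicit distribution, conjunctions have an efficient consistent learner if and only if NP = RP. The hardness survives several relaxations at once. For any $\eta>0$ there are $c>0$ and a distribution for which it holds even if the learner

- may make $n^{1-\eta}$ queries to arbitrary, possibly inconsistent, conjunctions,
- may miss each earlier answer by $n^c$ times its tolerance in its other queries,
- may choose each (inverse polynomial) tolerance adaptively, and
- only has to output some Boolean function having correlation $n^{-c}$ with the target.

Under the randomized Exponential Time Hypothesis and another distribution of the same form, even $n/\mathrm{polylog}\,n$ inconsistent queries are too few for constant accuracy. Kearns's algorithm uses $n+1$ queries in total. So an efficient learner cannot replace much of that algorithm by consistent guessing, although consistent guessing alone is enough information-theoretically.

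To prove this, it is not enough to exhibit a list of queries and answers for which a consistent conjunction is hard to find. The learner writes half of the list itself, and it may steer around the hard cases. This really happens: our distribution is a small perturbation of a product distribution, and without the perturbation we give an efficient randomized consistent learner for monotone conjunctions (for $\epsilon\geq 2^{-n^c}$). Moreover, the class and the distribution are fixed, so a reduction can present its instance only through the answers. It must give these answers without knowing a solution, to a learner that could read off the target with $n+1$ queries.

We use the fast convergence of consistent learners against them. The target encodes a graph and many copies of a small vertex cover, written in randomly chosen variables. The reduction answers according to a function that depends on the graph alone. Long before the learner can notice the difference, consistency forces one of its queries to describe a small vertex cover of the graph.

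**Related problems.** Deciding whether a *given* Mastermind transcript has a consistent secret is NP-complete, as shown by Stuckman and Zhang [13] and, for black pegs only, by Goodrich [6]. For the reason just explained, this does not exclude an efficient consistent strategy. Pitt and Valiant [11] showed that proper learning can be NP-hard, but conjunctions are easy to learn with proper queries and a proper output.

Brukhim et al. [2] extended the approach of [14] to interactive estimation; on exact answers their least squares algorithm is a consistent learner. In [3] they construct a bandit problem that is solvable with two queries, but not in polynomial time unless NP = RP. Their reduction, like ours, runs the learner on answers that do not depend on a witness. Their problem, however, is hard for all algorithms, whereas the question of [14] concerns efficiently learnable classes. We know of no earlier lower bound for all consistent learners of such a class. The connection between short conjunctions and covering problems, which we also use, goes back to Haussler [7].

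**Organization of the paper.** After the definitions in Sect. 2, we prove a geometric property of consistent sequences in Sect. 3. The distribution is constructed in Sect. 4, and the lower bounds follow in Sect. 5. Section 6 gives the learner for the product distribution, and Sect. 7 lists some remaining questions.

## 2 Preliminaries

Concepts take the values $1$ (true) and $-1$ (false). The *correlation* of $f$ and $h$ under a distribution $\mathcal D$ is $\langle f,h\rangle_{\mathcal D}=\mathbb E_{\mathcal D}[fh]$. A *query* is a pair $(h,\tau)$, and a *valid* answer is any $c$ with $|c-\langle h,f^*\rangle|\le\tau$, where $f^*$ is the target. An output has *accuracy* $\gamma$ if its correlation with $f^*$ is at least $\gamma$. We write $[d]=\{1,\dots,d\}$.

Our learners know the distribution and may be randomized. **Their queries are conjunctions of literals over $n$ variables**, the empty conjunction included. Their output may be any concept. Answers are rational numbers of polynomial length. A learner has *cost* at most $\Gamma$ if, on valid answers, it runs in time $\Gamma$ and uses no tolerance below $1/\Gamma$. It is *efficient* if its cost is polynomial in $n$, and also in $1/\epsilon$ when the required accuracy is $1-\epsilon$.

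**Definition 1.** *Let $(h_i,\tau_i)$ be the $i$-th query and $c_i$ its answer, and let $\lambda\ge1$. The $j$-th query is* $\lambda$-consistent *if*
$$|\langle h_i,h_j\rangle-c_i|\le\lambda\tau_i\quad\text{for all } i<j,$$
*and* $\lambda$-inconsistent *otherwise. We omit $\lambda$ when it is $1$. A learner is* consistent *if all its queries are.*

For $\lambda=1$ this is the notion of [14]. A randomized learner only has to meet its accuracy and consistency requirements, jointly, with probability $2/3$, for every target and every way of giving valid answers.

Without consistency, conjunctions are easy to learn.

**Observation 2 ([10]).** If the expectations of the variables are known, then conjunctions can be learned efficiently with accuracy $1-\epsilon$ using $n+1$ queries of tolerance $\tau=\epsilon/(4n)$. Indeed, query the constant $1$ and each variable. For every literal $y$ this gives
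$$\mathbb P[y=-1,\ f^*=1]=\tfrac14\bigl(1-\mathbb E[y]+\langle 1,f^*\rangle-\langle y,f^*\rangle\bigr)$$
up to an error of $\tau/2$. The conjunction of the literals whose estimate is at most $\tau/2$ contains all literals of $f^*$, and it differs from $f^*$ with probability at most $2n\tau$.

We use the result on consistent learners in the following form.

**Theorem 3 ([14], Corollary 9 and the proof of Theorem 7).** *Suppose that, under fixed distributions, the classes $\mathcal F_n$ can be learned with accuracy $1-\epsilon$ with a number of queries and an inverse tolerance polynomial in $n$ and $1/\epsilon$. Then there is a polynomial $\pi=\pi(n,1/\epsilon)\ge4/\epsilon$ such that every sequence of $\pi^2$ consistent queries from $\mathcal F_n$ with tolerance $1/\pi$ receives an answer of absolute value at least $1-3\epsilon/4$. That query or its negation has accuracy $1-\epsilon$.*

We reduce from *Half Vertex Cover*: does a given graph on $s$ vertices, $s$ even, have a vertex cover of size at most $s/2$? The question whether a graph on $s_0$ vertices has a cover of size at most $k\le s_0$ can be put in this form for any even $s\ge 2s_0+2$, by adding a clique on $s/2-k+1$ vertices and some isolated vertices. So the problem is NP-complete [9]. The *randomized Exponential Time Hypothesis* (rETH) says that for some $\rho>0$ no randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\rho n})$. By [8] it implies the same statement for Half Vertex Cover, with $s$ in place of $n$.

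## 3 What Consistency Forces

Suppose that the answers are the correlations with some function $g$, which need not be a concept. We show that if $g$ lies in a subspace of small dimension, then some query of a consistent learner has a projection to this subspace whose squared length is at most about its correlation with $g$. The first step is the pigeonhole argument of [14, Theorem 7]. The second is a rank argument in the manner of the Welch bound [15].

**Lemma 4.** *Let $P$ be the orthogonal projection onto a $w$-dimensional subspace $W$ of a Euclidean space, and let $g\in W$ have norm at most $1$. Let $1/\delta$ be a positive integer and $T=2/\delta^3$. If the unit vectors $h_1,\dots,h_T$ satisfy*
$$|\langle h_i,h_j\rangle-\langle h_i,g\rangle|\le\delta\quad\text{for all } i<j,$$
*then $\|Ph_j\|^2-\langle h_j,g\rangle\le3\delta\sqrt w$ for some $j$.*

*Proof.* The numbers $c_i=\langle h_i,g\rangle$ lie in $[-1,1]$, so $\ell=1/\delta^2$ of them lie in one interval of length $\delta$. Keep only the corresponding vectors and renumber them $h_1,\dots,h_\ell$, preserving their order. Put $z_i=h_i-g/2$ and $\gamma=\|g\|^2/4$. Then
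$$\langle z_i,z_j\rangle=\gamma+\Delta_{ij},\qquad\text{where }\ \Delta_{ij}=\langle h_i,h_j\rangle-\frac{c_i+c_j}2 .$$
The symmetric matrix $\Delta$ has $|\Delta_{ii}|\le2$, and $|\Delta_{ij}|\le3\delta/2$ for $i\ne j$. So its Frobenius norm satisfies
$$\|\Delta\|_F^2\le4\ell+\tfrac94\delta^2\ell^2\le(3\delta\ell)^2 .$$

In an orthonormal basis, let $Z$ be the matrix with columns $z_i$. Let $Q$ be the orthogonal projection of $\mathbb R^\ell$ onto $Z^\top W$. It has rank at most $w$, so $\|Q\|_F\le\sqrt w$. If $x$ is orthogonal to $Z^\top W$, then $Zx$ is orthogonal to $W$; hence $PZ=PZQ$. Writing $J$ for the all-ones matrix, we get
$$\sum_{i=1}^\ell\|Pz_i\|^2=\|PZQ\|_F^2\le\|ZQ\|_F^2=\operatorname{tr}\bigl(Q(\gamma J+\Delta)\bigr)\le\gamma\ell+3\delta\ell\sqrt w .$$
Since $g\in W$, we have $\|Pz_i\|^2=\|Ph_i\|^2-\langle h_i,g\rangle+\gamma$. The lemma follows by averaging over $i$. □

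## 4 A Perturbed Product Distribution

Throughout this section $s\ge100$ is even and $n\ge s^{80}$. We have not tried to optimize the exponents. Put
$$R=s^{16},\qquad m=\frac{Rs}2,\qquad N=\binom s2,\qquad K=\Bigl\lfloor\frac n{2s^{17}}\Bigr\rfloor\ge\frac n{3s^{17}} .$$

### 4.1 The Construction

Let $M$ be the largest integer with $(1-1/M)^m\le1/2$, and put $p=1/M$ and $q=1-p$. Then $m\le M<2m$. Replacing $M$ by $M+1$ changes $(1-1/M)^m$ by at most $m/M^2$, so
$$\frac12-\frac1m\le q^m\le\frac12 . \tag{1}$$
Let $\Pi=\Pi_{n,s}$ be the product distribution in which each variable is false with probability $p$.

Fix $Rs+N$ disjoint *blocks* of $K$ variables each. There is a block $(r,u)$ for each $r\in[R]$ and $u\in[s]$, and a block $e$ for each two-element set $e\subseteq[s]$. For $e=\{u,v\}$ and $r\in[R]$ define two inputs:

- in $\xi_e$, exactly the variables of block $e$ are false;
- in $\xi_{e,r}$, exactly the variables of the blocks $e$, $(r,u)$ and $(r,v)$ are false.

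Let $\mathcal U$ give probability $1/(2N)$ to each $\xi_e$ and $1/(2NR)$ to each $\xi_{e,r}$.

**Definition 5.** $\mathcal D_{n,s}:=(1-1/s)\,\Pi+(1/s)\,\mathcal U$.

This distribution depends only on $n$ and $s$, and its total variation distance from $\Pi$ is at most $1/s$. The correlation of two conjunctions under it can be computed exactly in polynomial time.

It is convenient to keep the two components apart. We work with pairs $\phi=(\phi^\Pi,\phi^{\mathcal U})$ of real functions on the supports of $\Pi$ and $\mathcal U$, with inner product
$$\langle\phi,\psi\rangle=\Bigl(1-\frac1s\Bigr)\langle\phi^\Pi,\psi^\Pi\rangle_\Pi+\frac1s\langle\phi^{\mathcal U},\psi^{\mathcal U}\rangle_{\mathcal U} .$$
A concept $h$ is identified with the unit vector $(h,h)$. This preserves correlations under $\mathcal D_{n,s}$.

Now let $G$ be a graph on $[s]$ with edge set $E$. Its *reference function* $g$ is the pair defined by
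$$g^\Pi\equiv\beta:=2q^{\,m+N-|E|}-1,\qquad g^{\mathcal U}(\xi_{e,r})=-1,\qquad g^{\mathcal U}(\xi_e)=\begin{cases}1&\text{if } e\in E,\\-1&\text{otherwise.}\end{cases}$$
Clearly $\|g\|\le1$, and (1) together with $p\le 1/m$ gives
$$|\beta|\le\frac{2(N+1)}m\le2s^{-15} . \tag{2}$$
Given $G$ and a conjunction $h$, one can compute $\langle h,g\rangle$ exactly in polynomial time.

### 4.2 Hiding a Cover

Suppose that $G$ has a vertex cover of size at most $s/2$, and fix a cover $C$ of size exactly $s/2$. A *planted target* is a monotone conjunction consisting of one variable from each block in $[R]\times C$ and one from each block $e\notin E$. In a *random* planted target these variables are chosen uniformly and independently.

A planted target $f$ is true on $\xi_e$ exactly when $e\in E$. It is false on every $\xi_{e,r}$, since either $e\notin E$ or $e$ meets $C$. So $f$ agrees with $g^{\mathcal U}$ on the support of $\mathcal U$. Also $\mathbb E_\Pi[f]=\beta$. Hence, for every concept $h$,
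$$\langle h,f\rangle-\langle h,g\rangle=(1-1/s)\operatorname{Cov}_\Pi(h,f) . \tag{3}$$

**Lemma 6.** *Let $f$ be a random planted target and $\kappa=3s^{35}/n$.*

*(a) For every conjunction $h$, $\ \mathbb P\bigl[\,|\langle h,f\rangle-\langle h,g\rangle|>2^{-s}\bigr]\le\kappa$.*

*(b) For every conjunction $h$, $\ \mathbb P\bigl[\,|\langle h,f\rangle-\langle h,g\rangle|>s^{-15}\bigr]\le\kappa^s$.*

*(c) For every concept $h$, $\ \mathbb P\bigl[\langle h,f\rangle\ge2/s\bigr]\le\kappa$.*

*Proof.* Write $\Pi(h)$ for the probability that $h$ is true under $\Pi$. Then
$$\operatorname{Cov}_\Pi(h,f)=4\bigl(\Pi(h\wedge f)-\Pi(h)\Pi(f)\bigr).$$
Put $L=s^{18}=2sm$, so that $L/K\le\kappa$.

Every literal is true with probability at most $q$. If more than $L$ variables occur in the conjunction $h$, then by (1) the covariance has absolute value at most $4q^L\le4\cdot2^{-2s}\le2^{-s}$. As $2^{-s}\le s^{-15}$ for $s\ge100$, both (a) and (b) hold in this case.

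Otherwise let $t$ be the number of variables of $f$ that occur in $h$. Any $j$ given variables all occur in $f$ with probability at most $K^{-j}$. Therefore
$$\mathbb P[t\ge j]\le\binom LjK^{-j}\le\kappa^j .$$
If one of the $t$ common variables occurs negated in $h$, then $\Pi(h\wedge f)=0$ and $\Pi(h)\le p$. If none does, then $\Pi(h)\Pi(f)=q^t\,\Pi(h\wedge f)$. In both cases
$$|\operatorname{Cov}_\Pi(h,f)|\le4pt\le8ts^{-17} .$$
This is zero for $t=0$ and at most $s^{-15}$ for $t\le s$. By (3), this proves (a) and (b).

For (c), note that $\langle h,g\rangle\le|\beta|+1/s\le3/(2s)$. So $\langle h,f\rangle\ge2/s$ implies $\operatorname{Cov}_\Pi(h,f)\ge1/(2s)$. Shifting the chosen variable cyclically, in all blocks at once, splits the planted targets into groups of size $K$. The targets in a group have disjoint sets of variables. Thus the corresponding functions $f-\beta$ are orthogonal under $\Pi$, and they have norm at most $1$. By Bessel's inequality at most $4s^2$ targets in a group have covariance at least $1/(2s)$ with $h$. Finally, $4s^2/K\le\kappa$. □

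### 4.3 Recovering a Cover

Let $W$ be the space of pairs whose first component is constant, and let $P$ be the orthogonal projection onto it. Then $g\in W$ and
$$\dim W=N(R+1)+1\le s^{18} . \tag{4}$$
For a conjunction $h$ and $r\in[R]$, let $C_r(h)$ be the set of those $u\in[s]$ for which $h$ contains a variable of block $(r,u)$.

**Lemma 7.** *If a conjunction $h$ satisfies $\|Ph\|^2-\langle h,g\rangle\le3s^{-5}$, then some $C_r(h)$ is a vertex cover of $G$ of size at most $s/2$.*

*Proof.* Let $b=\mathbb E_\Pi[h]$ and $\mu=\mathbb P_{\mathcal U}[h\ne g^{\mathcal U}]$. Then $Ph=(b,h)$, so
$$\|Ph\|^2-\langle h,g\rangle=\Bigl(1-\frac1s\Bigr)(b^2-b\beta)+\frac{2\mu}s .$$
By (2) it follows that $(1-1/s)b^2+2\mu/s\le4s^{-5}$. Consequently
$$b^2\le8s^{-5}\qquad\text{and}\qquad\mu\le2s^{-4} . \tag{5}$$

In particular $\Pi(h)=(1+b)/2>p$, so $h$ is monotone. Each $\xi_e$ has probability $1/(2N)>\mu$ under $\mathcal U$, so $h$ agrees with $g^{\mathcal U}$ on all these inputs. Hence $h$ contains no variable of a block $e\in E$.

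Call $r$ *good* if $h$ is false on $\xi_{e,r}$ for all $e$. At most $2NR\mu\le2R/s^2$ indices are not good. If $r$ is good and $e=\{u,v\}\in E$, then $h$ must contain a variable of block $(r,u)$ or of block $(r,v)$. So $C_r(h)$ is a vertex cover for every good $r$.

Suppose that all these covers have size at least $s/2+1$. Then the number of variables in $h$ is at least
$$R\Bigl(1-\frac2{s^2}\Bigr)\Bigl(\frac s2+1\Bigr)\ge\frac{R(s+1)}2=m\Bigl(1+\frac1s\Bigr).$$
By (1) this gives $b\le2^{-1/s}-1\le-1/(2s)$, which contradicts (5). □

This is where we needed the planted targets to be almost exactly balanced. If $\beta$ were far from zero, the term $b^2-b\beta$ could be negative enough to hide many errors on $\mathcal U$.

## 5 The Hardness of Consistent Learning

The three lemmas combine to turn a learner into an algorithm for vertex cover.

**Theorem 8.** *Let $s\ge100$ be even and $n\ge s^{80}$. Suppose that a learner of cost at most $\Gamma\le2^s$, whose queries are conjunctions, learns monotone conjunctions under $\mathcal D_{n,s}$ with accuracy $2/s$ while making at most $n/s^{37}$ queries that are $s$-inconsistent. Then, given a graph on $s$ vertices with a vertex cover of size at most $s/2$, one can use the learner to find such a cover in time $\Gamma\cdot\mathrm{poly}(n)$ with probability at least $1/2$.*

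*Proof.* Call a query *fine* if its tolerance is at most $s^{-15}$, and *coarse* otherwise. Put
$$\delta=s^{-14},\qquad T=2/\delta^3=2s^{42},\qquad T'=T+\lfloor n/s^{37}\rfloor\le2n/s^{37} .$$

Given $G$, form its reference function $g$. Simulate the learner, answering each query $(h,\tau)$ with $\langle h,g\rangle$. Stop when the learner halts, when it has made $T'$ fine queries, or when it is about to exceed its cost or make an illegal query. For every query $h$ made and every $r\in[R]$, test whether $C_r(h)$ is a vertex cover of size at most $s/2$. All this takes time $\Gamma\cdot\mathrm{poly}(n)$.

For the analysis, draw a random planted target $f$, independently of the learner's coins. Let $\mathcal E$ be the event that

- all answers in the simulation are valid for $f$, and
- if the learner halts in the simulation, then its output has correlation less than $2/s$ with $f$.

The simulation does not depend on $f$, so we may fix the coins and apply Lemma 6 to its queries and its output. There are at most $T'$ fine queries, each of tolerance at least $2^{-s}$, and at most $2^s$ coarse ones. Since $\kappa\le3s^{-45}$,
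$$1-\mathbb P[\mathcal E]\le T'\kappa+(2\kappa)^s+\kappa\le\frac6{s^2}+\frac1{s^2}+\frac1{s^2}<\frac16 .$$

Now consider the *real run*, with the same coins and target $f$. In it a query is answered with $\langle h,g\rangle$ if this is valid, and with $\langle h,f\rangle$ otherwise. With probability at least $2/3$ this run meets the accuracy and consistency requirements. So with probability at least $1/2$ it meets them and $\mathcal E$ holds as well. Assume that this is the case.

By the first part of $\mathcal E$, the simulation is an initial segment of the real run. Therefore it was not stopped because of the cost or an illegal query. The learner did not halt during it either, because its output would have been too inaccurate. Hence the simulation contains $T'$ fine queries, and at least $T$ of them are $s$-consistent. Let $h_1,\dots,h_T$ be such queries, in the order in which they were made, with tolerances $\tau_1,\dots,\tau_T$. Then
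$$|\langle h_i,h_j\rangle-\langle h_i,g\rangle|\le s\tau_i\le\delta\quad\text{for all } i<j .$$
By Lemma 4 and (4), some $h_j$ satisfies $\|Ph_j\|^2-\langle h_j,g\rangle\le3\delta s^9=3s^{-5}$. By Lemma 7, one of the tests succeeds. □

Together with Theorem 3 this gives our main result.

**Corollary 9.** *Fix an integer $a\ge80$. For $n\ge100^a$ let $s$ be the largest even integer with $s^a\le n$, and let $\mathcal D_n=\mathcal D_{n,s}$. For learners whose queries are conjunctions, the following are equivalent:*

*(i) $\mathrm{NP}=\mathrm{RP}$;*

*(ii) an efficient consistent learner learns conjunctions under $\mathcal D_n$ with accuracy $1-\epsilon$, for every $\epsilon>0$;*

*(iii) an efficient learner learns monotone conjunctions under $\mathcal D_n$ with accuracy $2/s$, making at most $n^{1-37/a}$ queries that are $s$-inconsistent.*

*Proof.* Assume (i). Whether a conjunction is consistent with the previous answers can be checked in polynomial time, and the target always is consistent. So a consistent conjunction can be found in randomized polynomial time, with exponentially small failure probability. By Observation 2 the hypothesis of Theorem 3 is satisfied, and (ii) follows.

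Taking $\epsilon=1/2$ in (ii) gives (iii).

Assume (iii). Given a graph on a sufficiently large even number $s$ of vertices, put $n=s^a$. The cost of the learner is polynomial in $s$, hence at most $2^s$, and $n^{1-37/a}=n/s^{37}$. So Theorem 8 applies. Its algorithm verifies the cover that it finds, which puts Half Vertex Cover in RP. □

The statements in the introduction follow by choosing $a\ge\max\{80,37/\eta\}$ and $c=1/(a+1)$, since $n^c\le s/2$ for large $n$.

Observation 2 limits how far the relaxations in (iii) can go. The number of inconsistent queries cannot be raised to $n+1$. Nor can the factor $s$ be raised to $16n+1$, because with tolerance $1/(8n)$ all queries are $(16n+1)$-consistent. Under a stronger assumption the first of these gaps shrinks to a polylogarithmic factor.

**Corollary 10.** *Assume rETH. Consider learners that query conjunctions and learn monotone conjunctions with accuracy $1/2$, for all large $n$.*

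*(a) Under $\mathcal D_{n,s}$ with $s=2\lceil\log_2^2n\rceil$, no such learner is efficient and makes at most $n/\log_2^{75}n$ inconsistent queries.*

*(b) Under the distributions of Corollary 9 with $a=80$, no such learner is consistent and has cost $2^{o(n^{1/80})}$.*

*Proof.* For (a), pad the given graph to $s=2j^2$ vertices, with the least sufficient $j$, and put $n=2^j$. For large $j$ we have $n\ge s^{80}$ and $n/j^{75}\le n/s^{37}$, and the cost of the learner is $2^{O(\sqrt s)}$. Theorem 8 then solves Half Vertex Cover in time $2^{O(\sqrt s)}$. For (b), put $n=s^{80}$; Theorem 8 solves it in time $2^{o(s)}$. Both conclusions contradict rETH. □

## 6 Consistent Learning Under the Product Distribution

In this section we show that the perturbation is needed. Under $\Pi$ alone, a learner can keep its transcript simple enough that the next consistent query is always easy to find.

**Theorem 11.** *Let $s\ge100$ be even, $n\ge s^{80}$ and $2^{-s}\le\epsilon\le1$. Under $\Pi_{n,s}$, monotone conjunctions can be learned with accuracy $1-\epsilon$ by an efficient randomized consistent learner whose queries and output are monotone conjunctions.*

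*Proof.* We identify a monotone conjunction with its set of variables. Let $k=|f^*|$, and use tolerance $\tau=p\epsilon^2/100$ throughout.

First query the empty conjunction, whose correlation with $f^*$ is $2q^k-1$. If the answer is at most $-1+\epsilon/2$, then $q^k\le\epsilon/2$, and the conjunction of all variables has accuracy $1-\epsilon$. Otherwise $q^k\ge\epsilon/8$. In that case the answer determines $k$, since $2pq^k>2\tau$. Moreover $k\le m(s+3)\le s^{18}$ by (1).

All further queries have length $k$, so they are consistent with the first answer. Two monotone conjunctions of length $k$ with $t$ common variables have correlation $1-4q^k+4q^{2k-t}$. For different $t$ these values differ by at least $4pq^{2k}>2\tau$. So the answer to $h$ reveals $|h\cap f^*|$, and a later query $h'$ is consistent with that answer if $|h\cap h'|=|h\cap f^*|$.

Put the variables in a queue in uniformly random order. Start with $A=\emptyset$ and repeat the following two steps until $|A|=k$; then output $A$.

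1. Remove the next $k-|A|$ variables from the queue, call this set $S$, and query $A\cup S$. Repeat until the query has more than $|A|$ variables in common with $f^*$.
2. For each $x$ in the last set $S$ in turn, remove the next $k-|A|-1$ variables from the queue and query them together with $A\cup\{x\}$. As soon as a query has more than $|A|$ variables in common with $f^*$, add $x$ to $A$ and end the step.

The learner gives up if a step cannot be completed. It makes at most $n+k^2+1$ queries.

Call the order *good* if every variable of $f^*$ is immediately followed by $k^2$ variables outside $f^*$. The order fails to be good with probability at most
$$\frac{k\cdot k^2}n+\frac{k(k-1)k^2}{n-1}\le\frac{k^4}{n-1}<\frac13 .$$

Assume that it is good. Inductively, $A\subseteq f^*$ and the other variables of $f^*$ are still in the queue. Step 1 ends with the set $S$ that contains the first of them. From that variable to the end of Step 2, at most $(k-1)+k(k-1)<k^2$ further variables are removed. These exist and lie outside $f^*$. So $|S\cap f^*|=1$, and Step 2 adds the correct variable. The output is therefore $f^*$.

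It remains to check consistency. Consider a query $h$, and let $A$ be the current set when it is made. This set is contained in $f^*$ and in all later queries. The rest of $h$ is made of parts of three kinds.

- The variables of an unsuccessful set $S$, and those taken from the queue in Step 2, occur neither in $f^*$ nor in any later query.
- A successful set $S$ has exactly one variable in $f^*$, and exactly one in each later query.
- A variable $x$ tested in Step 2 occurs in all later queries if $x\in f^*$, and in none otherwise.

Thus $|h\cap h'|=|h\cap f^*|$ for every later query $h'$. □

## 7 Open Problems

Theorem 11 uses the fact that all relevant targets are short compared to $n$. We do not know whether conjunctions have an efficient consistent learner under every product distribution, or whether the hardness can be obtained without any perturbation. The exponent $1/80$ in Corollary 10 is also unlikely to be the true one.

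Our lower bound concerns queries that are conjunctions. Lemma 4 holds for arbitrary queries, but Lemmas 6 and 7 rely on a conjunction being unable to contain many variables and stay balanced. It would be interesting to know whether decision lists or halfspaces have efficient consistent learners under every efficiently samplable distribution.
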